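\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=black,linkcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Proj}{\mathbf P}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\allowdisplaybreaks
\title{The Cost of Keeping Responses Feasible in Co-coercive Stochastic Inverse Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
An inverse variational inequality constrains the response $F(x)$ to a control $x$, and a projection step does not enforce such a constraint. We determine the cost of reaching a small gap $\epsilon$ when, with high probability, the mean response to every sampled control must lie within distance $\omega\in[0,\epsilon]$ of the constraint set. We assume that $F$ is $1$-co-coercive, that the noise is sub-Gaussian with level $\nu$, and that the set is convex and lies between concentric balls of radii $r$ and $\kappa r$. The initial control has a response near the center and norm at most $D$, where $D\ge2\kappa r$. With $\delta=\omega+\epsilon/\kappa$, the worst-case complexity is $\Theta(\kappa D/\delta)$ rounds of queries and, up to logarithmic factors, $(\kappa D/\delta)(1+\nu^2/\delta^2)$ samples. The lower bounds hold for all randomized algorithms, already for gradient maps in the plane. A single-loop projection method attains the upper bounds in every dimension.

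\section{INTRODUCTION}
Inverse variational inequalities model a regulator who chooses taxes or tolls so that the resulting flows meet prescribed limits \cite{he2010}. Let $X\subseteq\R^n$ be closed and convex, and let $F(x)\triangleq\E[G(x,\xi)]$ be the mean response to a control $x\in\R^n$. The Stochastic Inverse Variational Inequality (SIVI) problem asks for $x^*$ with $F(x^*)\in X$ and
\begin{align}\label{sivi}
\langle y-F(x^*),x^*\rangle\ge0,\quad\forall y\in X.
\end{align}
For co-coercive $F$, Alizadeh, Parra Polanco and Jalilzadeh \cite{source} introduced the Variance-reduced Inverse Projected Gradient (VR-IPG) method. Their analysis gives an iterate with root-mean-square gap $\epsilon$ after $\mathcal O(\epsilon^{-2})$ iterations and $\mathcal O(\epsilon^{-6-a})$ samples, for any $a>0$.

In a classical variational inequality, projecting onto $X$ makes each iterate feasible. In \eqref{sivi}, the constrained quantity is the output of an unknown map, and VR-IPG can leave the feasible region even from a strictly feasible start. This matters when a sample is obtained by putting a tax into effect. We ask how far the guarantees of \cite{source} can be improved by methods that keep the responses feasible throughout the run.

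Without this requirement, faster rates are known. Problem \eqref{sivi} is a monotone inclusion. Halpern's anchoring \cite{halpern} reduces its gap to $\epsilon$ with $\mathcal O(\epsilon^{-1})$ exact evaluations \cite{lieder,diak}, and $\widetilde{\mathcal O}(\epsilon^{-2})$ samples give small residuals in stochastic monotone Lipschitz problems \cite{chenluo,leekim}. Monotone SIVIs are treated in \cite{smith}. The closest work on feasibility concerns safe pricing. With exact observations, feasible price adjustment is known for one resource \cite{magnusson} and for linear constraints with a binary matrix \cite{turan1}. Turan, Hutchinson and Alizadeh \cite{turan2} handle general convex bodies by aiming at a shrunken set that gradually expands, an idea we also use. They assume exact observations and a smooth invertible response derived from utilities. Noisy observations are treated for parametric responses in \cite{hutch}, and for safe minimization with black-box constraints in \cite{usmanova}. We know of no earlier matching bounds for feasible methods for \eqref{sivi}.

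We obtain such bounds for a compact set of aspect ratio $\kappa$, a strictly feasible start of norm at most $D$, and sub-Gaussian noise of level $\nu$. For exact feasibility, in the parameter range \eqref{range} below, the worst-case complexity is
\[
\Theta\Big(\frac{\kappa^2D}{\epsilon}\Big)\ \mbox{rounds}\qquad\mbox{and}\qquad
\widetilde\Theta\Big(\frac{\kappa^2D}{\epsilon}+\frac{\kappa^4D\nu^2}{\epsilon^3}\Big)\ \mbox{samples},
\]
where the tilde hides logarithmic factors. In this setting the sample exponent of \cite{source} can therefore be halved while feasibility is maintained, and it cannot be reduced further. The exponent $3$ is necessary for every fixed convex body, even when violations of size $\epsilon$ are tolerated. Such a tolerance lowers the worst-case factors $\kappa^2$ and $\kappa^4$ to $\kappa$, and we determine the trade-off for all smaller tolerances.

Section \ref{sec:pre} describes the assumptions and the oracle model. Section \ref{sec:method} presents the method and its guarantee, and Section \ref{sec:lower} proves the lower bounds by means of two examples. The appendix contains the proofs of the lemmas of these two sections.

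\section{PRELIMINARIES}\label{sec:pre}
We begin with notation and assumptions, then define the algorithms to which the lower bounds apply.

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the closed unit ball, and $\Proj_C$ for the projection onto a closed convex set $C$. A map $A$ is firmly nonexpansive if $\langle A(x)-A(y),x-y\rangle\ge\|A(x)-A(y)\|^2$ for all $x,y$.

\begin{assumption}\label{as:F}
The map $F:\R^n\to\R^n$ is $1$-co-coercive, that is, firmly nonexpansive.
\end{assumption}
\begin{assumption}\label{as:noise}
Each query uses an independent copy of $\xi$, and $\E[\exp(\|G(x,\xi)-F(x)\|^2/\nu^2)]\le e$ for all $x$. The value $\nu=0$ stands for exact observations.
\end{assumption}
\begin{assumption}\label{as:X}
The set $X$ is closed and convex, and $y^\circ+r\B\subseteq X\subseteq y^\circ+R\B$ for given $y^\circ$ and $0<r\le R$. A control $x^\circ$ is given with $\|x^\circ\|\le D$ and $\|F(x^\circ)-y^\circ\|\le r/4$.
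\end{assumption}
An \emph{instance} is a problem satisfying these three assumptions. We measure accuracy by the gap function of \cite{source},
\[
H(x)\triangleq F(x)-\Proj_X[F(x)-x],
\]
whose zeros are the solutions of \eqref{sivi}. A control $x$ is an \emph{$\epsilon$-solution} if $\|H(x)\|\le\epsilon$, and it is \emph{admissible} if $\dist(F(x),X)\le\omega$. Throughout the paper, $p$ is a failure probability and
\begin{equation}\label{range}
D\ge2R,\quad 0<\epsilon\le\frac r{200},\quad 0\le\omega\le\epsilon,\quad 0<p\le\frac14,\qquad
\kappa\triangleq\frac Rr,\quad\delta\triangleq\omega+\frac\epsilon\kappa.
\end{equation}

\begin{remark}
A $\mu$-co-coercive problem is reduced to Assumption \ref{as:F} by multiplying $G$, $X$, $y^\circ$, $r$, $R$, $\nu$ and $\omega$ by $\mu$. Our gap is then $H(x,1/\mu)$ in the notation of \cite{source}. We require co-coercivity on all of $\R^n$ because controls need not belong to $X$. By Jensen's inequality, Assumption \ref{as:noise} implies that the variance is at most $\nu^2$. Our lower bounds thus also hold under the variance assumption of \cite{source}.
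\end{remark}

An algorithm knows $X$, $x^\circ$, $y^\circ$ and all the scalar parameters, and it proceeds in \emph{rounds}. Using a random seed and all earlier answers, it either stops with an output or submits a finite nonempty list of controls, possibly with repetitions. It receives one sample $G(x,\xi)$ for each entry $x$ of the list. We call it \emph{reliable} if, on every instance, with probability at least $1-p$, it submits only admissible controls and stops with an $\epsilon$-solution.

We use two known facts.
\begin{lemma}[{\cite[Chapters 3 and 4]{bc}}]\label{lem:proj}
Let $C$ be nonempty, closed and convex. (a) $q=\Proj_C[u]$ if and only if $q\in C$ and $\langle u-q,y-q\rangle\le0$ for all $y\in C$. (b) $\Proj_C$ is firmly nonexpansive. (c) If $A$ is firmly nonexpansive, then it is $1$-Lipschitz, and $I-A$ and $tA$, $t\in[0,1]$, are firmly nonexpansive.
\end{lemma}
\begin{lemma}[{\cite{jn}; see also \cite[Lemma 2.3]{gl}}]\label{lem:conc}
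Let $\zeta_1,\dots,\zeta_m$ be martingale differences in a Euclidean space such that, conditionally on the past, $\exp(\|\zeta_i\|^2/\sigma_i^2)$ has mean at most $e$, where $\sigma_i>0$ is deterministic. Then
$\mathbb P\big(\|\sum_i\zeta_i\|\ge\sqrt2(1+t)(\sum_i\sigma_i^2)^{1/2}\big)\le e^{-t^2/3}$ for $t\ge0$. In particular, for $\Lambda\ge1$, we have $\|\sum_i\zeta_i\|\le4(\Lambda\sum_i\sigma_i^2)^{1/2}$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\section{PROPOSED METHOD}\label{sec:method}
Algorithm \ref{alg} changes VR-IPG in two places. It projects onto a copy of $X$ that grows from the single point $y^\circ$. It also multiplies each new control by $k/(k+2)$, which is a Halpern step anchored at the origin. The iteration counter runs from $k_0$ to $T$, where
\begin{equation}\label{par}
k_0\triangleq\Big\lceil\frac{50\kappa D}r\Big\rceil,\quad
\tau\triangleq\Big(1+\frac\omega{4r}\Big)k_0,\quad
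\rho\triangleq\tau r,\quad
T\triangleq\Big\lceil\frac{4\rho}\delta\Big\rceil,\quad
\alpha_k\triangleq\frac\tau{k_0}-\frac\tau k.
\end{equation}
The batch size is
\[
N\triangleq\max\big\{1,\lceil(7200L\nu/\delta)^2\Lambda\rceil\big\},\qquad L\triangleq\lceil\log_2T\rceil,\qquad\Lambda\triangleq\ln(T^2/p).
\]
We have not optimized the numerical constants. From \eqref{range} we get
\begin{equation}\label{sizes}
\delta\le2\epsilon,\qquad\rho\ge50\kappa D,\qquad100\kappa^2\le k_0<T\le5\rho/\delta,\qquad T\le210\kappa D/\delta.
\end{equation}

\begin{algorithm}[htbp]
\caption{Feasible inverse projected gradient method}\label{alg}
{\bf Input}: $x_{k_0}=x^\circ$;\\
{\bf for} $k=k_0,\dots,T-1$ {\bf do}\\
\mbox{\quad}$\bar G_k=\frac1N\sum_{j=1}^NG(x_k,\xi_{j,k})$;\\
\mbox{\quad}$z_k=\Proj_{X_k}[\bar G_k-x_k]$, where $X_k=y^\circ+\alpha_k(X-y^\circ)$;\\
\mbox{\quad}$x_{k+1}=\frac k{k+2}\,(x_k-\bar G_k+z_k)$;\\
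{\bf end for}\\
{\bf Output}: $x_T$.
\end{algorithm}

\subsection{Convergence Analysis}\label{sec:rate}
Subtracting $y^\circ$ from both $G$ and $X$ leaves the iterates, the gap and admissibility unchanged. In this subsection and in the proofs of its lemmas we therefore take $y^\circ=0$. Define
\[
g(x)\triangleq\max_{y\in X}\langle-y,x\rangle,\qquad
J_k(u)\triangleq\tfrac k{k+2}\big(u+\Proj_{\alpha_kX}[-u]\big),\qquad
S_k(x)\triangleq J_k(x-F(x)).
\]
The function $g$ is $R$-Lipschitz, and $r\|x\|\le g(x)\le R\|x\|$. Since $J_k=\frac k{k+2}(I-\Proj_{-\alpha_kX})$, the map $J_k$ is firmly nonexpansive and the noiseless step $S_k$ is $1$-Lipschitz. With $\bar w_k\triangleq\bar G_k-F(x_k)$, the actual step is $x_{k+1}=J_k(x_k-F(x_k)-\bar w_k)$.

The analysis uses the energy
\[
V_k(x)\triangleq k^2\|S_k(x)-x\|^2+2\psi(S_k(x)),\qquad\psi(x)\triangleq\tau g(x)-\|x\|^2.
\]
The term $\tau g$ accounts for the entire motion of the sets $X_k$, so that this motion need not be treated as an error at each step. The next two lemmas show that noiseless steps do not increase the energy and that low energy certifies admissibility.

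\begin{lemma}\label{lem:energy}
For all $k>k_0$ and $x\in\R^n$, we have $V_k(S_{k-1}(x))\le V_{k-1}(x)$.
\end{lemma}

\begin{lemma}\label{lem:well}
Let $k\ge k_0$, $\|x\|\le\rho/4$ and $V_k(x)\le\rho^2/5$. Then:

(a) $k\|S_k(x)-x\|\le\rho/2$ and $\|S_k(x)\|\le\rho/5$;

(b) if $\alpha_k\le1$, then $x$ is admissible and $\|H(x)\|\le(1-\alpha_k)R+\frac{3\rho}{2k}$.
\end{lemma}

To control the noise, we compare the iterates with noiseless trajectories restarted from earlier iterates. This device is used in \cite{tcs} for mean-square bounds on Krasnoselskii--Mann iterations, and it is related to the suffix argument of \cite{sz}. We need a version that holds at all times simultaneously. For $k\ge s$, let $\bar x^s_s=x_s$, $\bar x^s_{k+1}=S_k(\bar x^s_k)$ and $d^s_k=x_k-\bar x^s_k$.

\begin{lemma}\label{lem:noise}
Let $\sigma\triangleq\delta/(1800L)$. With probability at least $1-p$, we have $\|\bar w_k\|\le\sigma$ for all $k_0\le k<T$, and
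\begin{equation}\label{track}
\|d^s_t\|^2+\frac14\sum_{k=s}^{t-1}\|d^s_{k+1}-d^s_k\|^2\le16\sigma^2(t-s)\qquad\mbox{for all }k_0\le s<t\le T.
\end{equation}
\end{lemma}

These lemmas yield our first main result.

\begin{theorem}[Upper bound]\label{th:upper}
Suppose that Assumptions \ref{as:F}--\ref{as:X} and \eqref{range} hold. With probability at least $1-p$, all of $x_{k_0},\dots,x_T$ are admissible and $\|H(x_T)\|\le\epsilon$. Thus Algorithm \ref{alg} is reliable. It uses at most $T\le210\kappa D/\delta$ rounds, and its number of samples is
\[
\mathcal O\Big(\frac{\kappa D}\delta\Big(1+\frac{\nu^2}{\delta^2}\,\ln^2T\,\ln\frac Tp\Big)\Big).
\]
\end{theorem}
\begin{proof}
We work on the event of Lemma \ref{lem:noise}. In steps (i)--(iii) we show that
\begin{equation}\label{inv}
\|x_t\|\le\rho/4\qquad\mbox{and}\qquad V_t(x_t)\le\rho^2/5
\end{equation}
for every $t\in\{k_0,\dots,T\}$.

(i) \emph{The initial energy.} Since $\alpha_{k_0}=0$, we have $S_{k_0}(x^\circ)=\frac{k_0}{k_0+2}(x^\circ-F(x^\circ))$. Using \eqref{sizes} and $\tau R=\kappa\rho$, we obtain
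\[
k_0\|S_{k_0}(x^\circ)-x^\circ\|\le2D+\tfrac14k_0r\le0.29\rho,\qquad
2\psi(S_{k_0}(x^\circ))\le2\kappa\rho\big(D+\tfrac r4\big)\le0.05\rho^2.
\]
Hence $V_{k_0}(x^\circ)\le\frac3{20}\rho^2$. Also $\|x^\circ\|\le\rho/50$.

(ii) \emph{Halving the remaining time.} Suppose that \eqref{inv} holds at time $s$, and let $s<t\le T$. We claim that some $j$ with $(s+t)/2\le j\le t$ satisfies
\begin{equation}\label{half}
\|x_j\|\le\rho/4,\qquad V_j(x_j)\le V_s(x_s)+\frac{\rho^2}{20L}.
\end{equation}
Drop the superscript $s$ and put $e_j=\|(S_j(x_j)-x_j)-(S_j(\bar x_j)-\bar x_j)\|$. If $t=s+1$, take $j=t$. Then $e_j\le2\|d_j\|\le8\sigma$. Otherwise, the interval $[(s+t)/2,t-1]$ contains at least $(t-s)/3$ integers. By \eqref{track}, one of them satisfies $\|d_{j+1}-d_j\|^2\le192\sigma^2$. Since $\|x_{j+1}-S_j(x_j)\|\le\|\bar w_j\|\le\sigma$, this $j$ has $e_j\le15\sigma$.

Let $\theta=1/(360L)$. By \eqref{sizes}, $T\sigma\le\theta\rho$ and $\sqrt T\ge10\kappa$. In both cases we thus have
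\begin{equation}\label{close}
je_j\le15\theta\rho,\qquad\|S_j(x_j)-S_j(\bar x_j)\|\le\|d_j\|\le4\sigma\sqrt T\le0.4\,\theta\rho/\kappa.
\end{equation}
Applying Lemmas \ref{lem:energy} and \ref{lem:well}(a) repeatedly along the noiseless trajectory gives
\[
V_j(\bar x_j)\le V_s(x_s),\qquad j\|S_j(\bar x_j)-\bar x_j\|\le\rho/2,\qquad\|\bar x_j\|,\ \|S_j(\bar x_j)\|\le\rho/5.
\]
By \eqref{close}, both $x_j$ and $S_j(x_j)$ then lie in $\frac\rho4\B$. On this ball $\psi$ is Lipschitz with constant $\tau R+\rho/2\le1.5\kappa\rho$. Therefore
\[
V_j(x_j)-V_j(\bar x_j)\le\rho\cdot15\theta\rho+(15\theta\rho)^2+1.2\,\theta\rho^2\le18\theta\rho^2=\frac{\rho^2}{20L},
\]
which proves \eqref{half}.

(iii) \emph{Reaching an arbitrary time.} Fix $t$, start at $s=k_0$, and repeatedly replace $s$ by the index $j$ of step (ii). Each replacement at least halves the integer $t-s<T$, so $t$ is reached after at most $L$ replacements. After $i\le L$ of them the energy is at most $(\frac3{20}+\frac i{20L})\rho^2\le\rho^2/5$. Every application of step (ii) is thus justified, and \eqref{inv} holds at $t$.

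(iv) \emph{Admissibility and accuracy.} The definition of $T$ gives $(1-\frac1T)\frac\delta{4r}<\frac\tau T\le\frac\delta{4r}$. Since $1-\alpha_T=\frac\tau T-\frac\omega{4r}$, $\delta\le2\epsilon$ and $T\ge2\kappa$, it follows that
\[
0\le\frac1{4R}\Big(\epsilon-\frac{\kappa\delta}T\Big)\le1-\alpha_T\le\frac\epsilon{4R}.
\]
Hence $\alpha_t\le1$ for all $t\le T$. By Lemma \ref{lem:well}(b), every iterate is admissible and $\|H(x_T)\|\le\frac\epsilon4+\frac{3\delta}8\le\epsilon$. The number of samples is at most $NT$.
\end{proof}

\begin{remark}
For $\omega=0$ we have $1-\alpha_k=\tau/k$. On the same event, every iterate then satisfies $F(x_k)\in X$ and $\|H(x_k)\|^2=\mathcal O(\kappa^4D^2/k^2)$. The corresponding bound in \cite{source}, under weaker assumptions, is $\mathcal O(1/k)$ for the best iterate in expectation.
\end{remark}

\section{LOWER BOUNDS}\label{sec:lower}
We now show that Theorem \ref{th:upper} is optimal up to a constant in rounds and up to logarithmic factors in samples.

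\begin{theorem}[Lower bounds]\label{th:lower}
There is an absolute constant $c_0>0$ such that the following hold for all $\nu\ge0$ and all parameters satisfying \eqref{range}.

(a) For every $n\ge1$ and every $X$ and $y^\circ$ as in Assumption \ref{as:X}, there is an instance with these data on which every reliable algorithm has
\[
\E[\mathrm{rounds}]\ge c_0\frac D\epsilon,\qquad\E[\mathrm{samples}]\ge c_0\frac D\epsilon\Big(1+\frac{\nu^2}{\epsilon^2}\ln\frac1p\Big).
\]

(b) There is an instance with $n=2$ on which every reliable algorithm has
\[
\E[\mathrm{rounds}]\ge c_0\frac{\kappa D}\delta,\qquad\E[\mathrm{samples}]\ge c_0\frac{\kappa D}\delta\Big(1+\frac{\nu^2}{\delta^2}\ln\frac1p\Big).
\]
Both statements remain true if reliability is required only on instances where $F$ is a piecewise affine gradient of a convex function, the noise is additive and Gaussian, $F(x^\circ)=y^\circ$, and some solution satisfies $\|x^*\|\le D$ and $\|x^*-x^\circ\|\le D$.
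\end{theorem}

The hard maps have the form
\begin{equation}\label{family}
F_\beta(x)\triangleq c+x-\Proj_{K_\beta}[x],\qquad0<\beta\le\bar\beta,
\end{equation}
where $c$ is a fixed vector and the polytope $K_\beta$ grows with $\beta$. The map $F_\beta$ is the gradient of $\langle c,x\rangle+\frac12\dist^2(x,K_\beta)$. It is piecewise affine, and it is $1$-co-coercive by Lemma \ref{lem:proj}. Its gap function is
\begin{equation}\label{gapfamily}
H_\beta(x)=F_\beta(x)-\Proj_X\big[c-\Proj_{K_\beta}[x]\big].
\end{equation}
All the $K_\beta$ will lie in one subspace $U$ of dimension at most two. We set $G(x,\xi)=F_\beta(x)+\frac\nu2\xi$, where $\xi$ is standard Gaussian on $U$. Assumption \ref{as:noise} holds because $\E[\exp(\|\xi\|^2/4)]\le2$.

In both examples the algorithm must travel along a corridor of unknown length $\beta$, and overshooting its end by more than a small amount $\ell$ is inadmissible. The next lemma charges one statistical test for each stretch of length $\ell$. Its proof uses the standard change-of-measure argument \cite{kcg}, and similar accounting appears for bandits with monotone action sequences \cite{nchen}.

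\begin{lemma}\label{lem:corridor}
Suppose that the maps \eqref{family}, with the noise above, are instances with common $X$, $x^\circ$ and $y^\circ$. Let $0<\ell\le\bar\beta/2$, and let $h:\R^n\to\R$ be continuous. Assume that for all $\beta\in(0,\bar\beta/2]$ and all $x$:
\begin{enumerate}
\item[(C1)] if $h(x)\le\beta$, then $F_\beta(x)=F_{\bar\beta}(x)$;
\item[(C2)] if $x$ is admissible for $F_{\bar\beta}$ and $\beta<h(x)\le\beta+\ell$, then $\|F_\beta(x)-F_{\bar\beta}(x)\|\le2\ell$;
\item[(C3)] if $x$ is admissible for both $F_\beta$ and $F_{\bar\beta}$, then $h(x)\le\beta+\ell$;
\item[(C4)] $x$ is not simultaneously an $\epsilon$-solution for $F_\beta$ and for $F_{\bar\beta}$.
\end{enumerate}
Then every algorithm that is reliable on this family satisfies, on $F_{\bar\beta}$,
\[
\E[\mathrm{rounds}]\ge\frac{\bar\beta}{8\ell},\qquad\E[\mathrm{samples}]\ge\frac{\bar\beta\nu^2}{88\ell^3}\ln\frac1p.
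\]
\end{lemma}

{\bf Example 1 (an arbitrary convex body).} Let $y^*$ be a boundary point of $X$ nearest to $y^\circ$. Put $r_0=\|y^\circ-y^*\|\in[r,R]$ and $u=(y^\circ-y^*)/r_0$. A hyperplane supporting $X$ at $y^*$ also supports $y^\circ+r_0\B$, so $\langle y-y^*,u\rangle\ge0$ for all $y\in X$. Choose
\begin{gather*}
\bar\beta=\tfrac D4,\qquad\ell=3\epsilon,\qquad c=y^*+2\epsilon u,\qquad K_\beta=\big\{su:\tfrac D2-\beta\le s\le\tfrac D2\big\},\\
x^\circ=\big(\tfrac D2+r_0-2\epsilon\big)u,\qquad h(x)=\tfrac D2-\langle x,u\rangle.
\end{gather*}
Then $\ell\le\bar\beta/2$, $\|x^\circ\|\le D$ and $F_\beta(x^\circ)=y^\circ$. For $su\in K_\beta$ we have $s\ge2\epsilon$, and hence $\Proj_X[c-su]=y^*$. By \eqref{gapfamily}, $H_\beta=F_\beta-y^*$. Thus $x^*=(\frac D2-\beta-2\epsilon)u$ is a solution, and both $\|x^*\|$ and $\|x^*-x^\circ\|$ are at most $D$.

Write $t_+=\max\{t,0\}$. Projecting onto the segments gives
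\[
\|F_\beta(x)-F_{\bar\beta}(x)\|\le(h(x)-\beta)_+,\qquad
\langle F_\beta(x)-y^*,u\rangle=2\epsilon+(-h(x))_+-(h(x)-\beta)_+.
\]
The inequality implies (C1) and (C2). If $h(x)>\beta+3\epsilon$, the identity gives $\dist(F_\beta(x),X)>\epsilon\ge\omega$, which proves (C3). The identity also shows that an $\epsilon$-solution for $F_\beta$ has $h(x)-\beta\in[\epsilon,3\epsilon]$, and likewise for $\bar\beta$. Since $\bar\beta/2>2\epsilon$, (C4) follows.

\medskip
{\bf Example 2 (a narrow triangle).} Here the corridor is longer by a factor of order $\kappa$, and its width is of order $\delta$. The admissible controls have to pass around a tall obstacle $K_\beta$. Let $\kappa\ge8$ and set
\[
m=\kappa/4\ge2,\qquad\gamma=8\delta,\qquad\ell=8\gamma,\qquad\bar\beta=mD/16.
\]
Since $m\gamma=2\kappa\omega+2\epsilon\le4\kappa\epsilon$, the conditions \eqref{range} imply
\begin{equation}\label{ex2}
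\omega\le\gamma/8,\qquad2\epsilon\le m\gamma\le R/50,\qquad\ell\le3m^2\gamma<\bar\beta/2.
\end{equation}
Take
\[
X=\{y\in\R^2:m|y_2|\le y_1\le R\},\qquad y^\circ=(R/2,0),\qquad c=\gamma(m,-2).
\]
Each side of $X$ is at distance at least $R/(2\sqrt{m^2+1})\ge r$ from $y^\circ$, and each vertex is at distance at most $R$. Hence $y^\circ+r\B\subseteq X\subseteq y^\circ+R\B$. Define
\[
\lambda(q)=\tfrac14\big(\tfrac{mD}2-mq_1+2q_2\big),\qquad K_\beta=\{q\in\R^2:0\le q_2\le\lambda(q)\le\beta\},\qquad h(x)=\lambda(\Proj_{K_{\bar\beta}}[x]).
\]
The function $\lambda$ is $\frac m2$-Lipschitz. With $v(t)=(\frac D2-\frac{2t}m,\,t)$, the set $K_\beta$ is the triangle with vertices $v(0)$, $v(\beta)$ and $b_\beta=(\frac D2-\frac{4\beta}m,\,0)$. Its right side $\{q_2=\lambda(q)\}$, left side $\{\lambda(q)=\beta\}$ and base $\{q_2=0\}$ have outer normals $(m,2)$, $(-m,2)$ and $(0,-1)$. A point $q\in K_\beta$ therefore equals $\Proj_{K_\beta}[x]$ exactly when
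\begin{equation}\label{mult}
w\triangleq x-q=a_1(m,2)+a_2(-m,2)+a_3(0,-1)
\end{equation}
for some $a_i\ge0$, where $a_i=0$ unless $q$ is on the corresponding side.

\emph{The start and a solution.} Let $x^\circ=v(0)+y^\circ-c$. The vector $y^\circ-c$ has the form \eqref{mult} with $a_1=\frac R{2m}-\gamma$, $a_2=0$ and $a_3=\frac Rm-4\gamma$, which are nonnegative by \eqref{ex2}. Hence $\Proj_{K_\beta}[x^\circ]=v(0)$ and $F_\beta(x^\circ)=y^\circ$. Moreover $\|x^\circ\|\le\frac D2+\frac R2-m\gamma+2\gamma\le D$.

Every $q\in K_\beta$ satisfies
\[
mq_1-q_2\ge\tfrac{mD}2-4\lambda(q)\ge\tfrac{mD}4\ge(m^2+2)\gamma,
\]
that is, $m(q_1-c_1)\ge|q_2-c_2|$. So $\langle q-c,y\rangle\ge0$ on $X$, and $\Proj_X[c-q]=0$. By \eqref{gapfamily}, $H_\beta=F_\beta$ on all of $\R^2$. Since $-c$ is an outer normal of the left side, the point $x^*=b_\beta-c$ has $F_\beta(x^*)=0$ and is a solution. It satisfies $\|x^*\|\le\frac D2+\|c\|\le D$ and $\|x^*-x^\circ\|=\frac{4\beta}m+\frac R2\le D$.

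\emph{The admissible controls.} Let $x$ be admissible for $F_\beta$, where $0<\beta\le\bar\beta$, and let $q$ and $w$ be as in \eqref{mult}. The function $y\mapsto m|y_2|-y_1$ is $2m$-Lipschitz and nonpositive on $X$. Its value at $F_\beta(x)=c+w$ is thus at most $2m\omega<m\gamma$. This gives $mw_2-w_1<4m\gamma$ and $mw_2+w_1>0$, or equivalently
\[
a_1+3a_2-a_3<4\gamma,\qquad3a_1+a_2>a_3.
\]
If $q$ is not on the left side, then $a_2=0$, and the second inequality forces $a_1>0$. If $q$ is on the left side, then either $a_3=0$, or else $a_1=0$ and $a_3<a_2<2\gamma$. In both of these cases $a_1+a_2+a_3<4\gamma$. We have shown:
\begin{enumerate}
\item[(A)] if $q$ is not on the left side, then it is on the right side;
\item[(B)] if $q$ is on the left side, then $w_2\le8\gamma=\ell$ and $\|w\|\le4\gamma\sqrt{m^2+4}\le6m\gamma$.
\end{enumerate}
In particular, applying (A) to $F_{\bar\beta}$,
\begin{equation}\label{corr}
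x\mbox{ admissible for }F_{\bar\beta},\ \ 0<h(x)<\bar\beta\quad\Longrightarrow\quad x=v(h(x))+a(m,2)\ \mbox{ for some }a\ge0.
\end{equation}

\emph{Conditions (C1)--(C4).} Let $0<\beta\le\bar\beta/2$, $q=\Proj_{K_\beta}[x]$, $w=x-q$ and $\bar q=\Proj_{K_{\bar\beta}}[x]$.

For (C1), $h(x)\le\beta$ means $\bar q\in K_\beta$. Since $K_\beta\subseteq K_{\bar\beta}$, we get $q=\bar q$.

For (C2), we have $0<h(x)\le\beta+\ell<\bar\beta$, so \eqref{corr} applies. The point $x'=v(\beta)+a(m,2)$ satisfies $F_\beta(x')=c+a(m,2)=F_{\bar\beta}(x)$. Hence $\|F_\beta(x)-F_{\bar\beta}(x)\|\le\|x-x'\|\le\sqrt2\,\ell$.

For (C3), suppose first that $q$ is not on the left side of $K_\beta$. Then $a_2=0$ in \eqref{mult}, so $\bar q=q$ and $h(x)\le\beta$. Otherwise (B) applies. As $q\in K_{\bar\beta}$, we have $\|\bar q-q\|\le\|x-q\|\le6m\gamma$, and so $h(x)\le\beta+3m^2\gamma<\bar\beta$. Now either $h(x)=0$, or \eqref{corr} yields $h(x)\le x_2=q_2+w_2\le\beta+\ell$.

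For (C4), suppose that $\|F_\beta(x)\|\le\epsilon$ and $\|F_{\bar\beta}(x)\|\le\epsilon$. Then $w_1\le\epsilon-m\gamma<0$, so $a_2>0$ and $\lambda(q)=\beta$. In the same way $\lambda(\bar q)=\bar\beta$. Since $\bar q-q=F_\beta(x)-F_{\bar\beta}(x)$, we obtain $\bar\beta/2\le\lambda(\bar q)-\lambda(q)\le m\epsilon\le m^2\gamma/2$. This contradicts \eqref{ex2}.

\begin{proof}[Proof of Theorem \ref{th:lower}]
The number of samples is at least the number of rounds, so its expectation is at least the average of the two bounds in Lemma \ref{lem:corridor}. Example 1 has $\bar\beta=D/4$ and $\ell=3\epsilon$, which gives (a). Example 2 has $\bar\beta=\kappa D/64$ and $\ell=64\delta$, which gives (b) for $\kappa\ge8$. If $\kappa<8$, then $\delta\ge\epsilon/8$, and (b) follows from (a) for a disc after decreasing $c_0$. All the instances used have the additional properties listed in the theorem.
\end{proof}

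\begin{remark}
The difficulty of Example 2 comes from admissibility. We have $\Proj_{K_\beta}[0]=b_\beta$ and hence $x^*=-F_\beta(0)$. An unrestricted algorithm therefore solves every member of the family in one round, with $\mathcal O(1+\nu^2\epsilon^{-2}\ln(1/p))$ samples at the origin. The example also shows that VR-IPG is not reliable. Without noise and with unit step size, it moves from $x^\circ$ to $v(0)-c\in K_{\bar\beta}$, where $w=0$, and this control is inadmissible for $F_{\bar\beta}$.
\end{remark}

\begin{remark}
Three questions remain open. The sample bounds differ by at most a factor of order $\ln^2T\,\ln(T/p)/\ln(1/p)$, and we do not know the exact logarithms. Theorem \ref{th:upper} uses light tails, and we have not proved it under a variance bound alone. Finally, the dependence on $\kappa$ is sharp in the worst case over $X$, but it may be smaller for particular sets such as boxes.
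\end{remark}

\appendix
\section{APPENDICES}
We prove Lemmas \ref{lem:energy}--\ref{lem:corridor}. The first two proofs use the following description of a noiseless step. If $k\ge k_0$ and $x^+=S_k(x)$, then there is $y^+\in X$ such that
\begin{equation}\label{step}
\tfrac{k+2}k\,x^+-\alpha_ky^+=x-F(x),\qquad g(x^+)=-\langle y^+,x^+\rangle.
\end{equation}
For $\alpha_k>0$, define $y^+$ by $\alpha_ky^+=\Proj_{\alpha_kX}[F(x)-x]$. Lemma \ref{lem:proj}(a) then gives $\langle y-y^+,x^+\rangle\ge0$ for all $y\in X$. For $\alpha_k=0$, take any minimizer of $\langle\cdot,x^+\rangle$ over $X$.

\medskip
{\bf Proof of Lemma \ref{lem:energy}.} Let $x'=S_{k-1}(x)$ and $x''=S_k(x')$, with corresponding points $y',y''\in X$ from \eqref{step}. Put $v=x''-x'$. Subtracting the two instances of \eqref{step} gives
\begin{equation}\label{diff}
\frac{k+2}k\,v-\frac{2x'}{k(k-1)}-\alpha_ky''+\alpha_{k-1}y'=(I-F)(x')-(I-F)(x).
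\end{equation}
The right-hand side has norm at most $\|x'-x\|$. The definition of $g$ implies
\[
-\langle y'',v\rangle\ge g(x'')-g(x'),\qquad\langle y',v\rangle\ge g(x')-g(x'').
\]
Also $\alpha_{k-1}\ge0$ and $\alpha_k-\alpha_{k-1}=\tau/(k(k-1))$. Taking the inner product of \eqref{diff} with $2k(k-1)v$, we obtain
\begin{align*}
2(k+2)(k-1)\|v\|^2-4\langle x',v\rangle+2\tau\big(g(x'')-g(x')\big)&\le2k(k-1)\|v\|\,\|x'-x\|\\
&\le k^2\|v\|^2+(k-1)^2\|x'-x\|^2.
\end{align*}
Substituting $2\langle x',v\rangle=\|x''\|^2-\|x'\|^2-\|v\|^2$ yields
\[
(k^2+2k-2)\|v\|^2+2\psi(x'')\le(k-1)^2\|x'-x\|^2+2\psi(x').
\]
The left-hand side is at least $V_k(x')$, and the right-hand side is $V_{k-1}(x)$.\hfill$\square$

\medskip
{\bf Proof of Lemma \ref{lem:well}.} (a) Let $x^+=S_k(x)$ and $v=x^+-x$. Since $g\ge0$,
\[
k^2\|v\|^2\le\rho^2/5+2\|x^+\|^2\le\rho^2/5+\rho^2/4+4\|v\|^2.
\]
As $k\ge4$, this gives $\|v\|\le\rho/4$ and hence $\|x^+\|\le\rho/2$. It follows that $2\psi(x^+)\ge2\|x^+\|(\rho-\|x^+\|)\ge\rho\|x^+\|$. Therefore $k^2\|v\|^2+\rho\|x^+\|\le\rho^2/5$, which proves (a).

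(b) By \eqref{step}, $F(x)-\alpha_ky^+=-v-\frac2kx^+$. Part (a) and \eqref{par} give
\[
\|F(x)-\alpha_ky^+\|\le\rho/k=(1-\alpha_k)r+\omega/4.
\]
Since $r\B\subseteq X$ and $0\le\alpha_k\le1$, convexity gives $\alpha_ky^++(1-\alpha_k)r\B\subseteq X$. Thus $\dist(F(x),X)\le\omega/4$, and $x$ is admissible.

By Lemma \ref{lem:proj}, the map $\Phi(y,x)=y-\Proj_X[y-x]$ is $1$-Lipschitz in each argument separately. By \eqref{step}, $\Phi(y^+,x^+)=0$. Hence
\[
\|H(x)\|=\|\Phi(F(x),x)\|\le\|F(x)-y^+\|+\|v\|\le(1-\alpha_k)R+\frac\rho k+\frac\rho{2k}.\tag*{$\square$}
\]

{\bf Proof of Lemma \ref{lem:noise}.} The claim is trivial for $\nu=0$, so let $\nu>0$. Fix $s$, drop it from the notation, and put $b=(I-F)(x_k)-(I-F)(\bar x_k)$. Firm nonexpansiveness of $J_k$ and of $I-F$ gives
\[
\|d_{k+1}\|^2\le\|b\|^2-\|d_{k+1}-b\|^2-2\langle\bar w_k,d_{k+1}\rangle,\qquad\|b\|^2\le\|d_k\|^2-\|d_k-b\|^2.
\]
We also have
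\[
\|d_{k+1}-b\|^2+\|d_k-b\|^2\ge\tfrac12\|d_{k+1}-d_k\|^2,\qquad-2\langle\bar w_k,d_{k+1}-d_k\rangle\le\tfrac14\|d_{k+1}-d_k\|^2+4\|\bar w_k\|^2.
\]
Combining these four inequalities and summing over $k$, with $d_s=0$, we get
\begin{equation}\label{sum}
\|d_t\|^2+\frac14\sum_{k=s}^{t-1}\|d_{k+1}-d_k\|^2\le-2\sum_{k=s}^{t-1}\langle\bar w_k,d_k\rangle+4\sum_{k=s}^{t-1}\|\bar w_k\|^2.
\end{equation}

The choice of $N$ ensures $4\nu\sqrt{\Lambda/N}\le\sigma$. By Lemma \ref{lem:conc}, each inequality $\|\bar w_k\|\le\sigma$ fails with probability at most $e^{-\Lambda}$. Next, let $\tilde d_k=d_k$ if $\|d_k\|^2\le16\sigma^2(k-s)$, and let $\tilde d_k=0$ otherwise. This vector is determined before batch $k$ is drawn. For fixed $s<t$, the $N(t-s)$ variables $\frac1N\langle G(x_k,\xi_{j,k})-F(x_k),\tilde d_k\rangle$ with $s\le k<t$ satisfy the hypothesis of Lemma \ref{lem:conc} with $\sigma_i=4\nu\sigma\sqrt{t-s}/N$. Hence
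\[
\Big|\sum_{k=s}^{t-1}\langle\bar w_k,\tilde d_k\rangle\Big|\le4\sigma^2(t-s)
\]
also fails with probability at most $e^{-\Lambda}$. Over all $k$, $s$ and $t$ there are at most $T^2$ such inequalities, so all of them hold with probability at least $1-p$.

On this event we prove \eqref{track} by induction on $t$. If it holds at all earlier times, then $\tilde d_k=d_k$ for $s\le k<t$. The right-hand side of \eqref{sum} is then at most $12\sigma^2(t-s)$.\hfill$\square$

\medskip
{\bf Proof of Lemma \ref{lem:corridor}.} Let $M=\lfloor\bar\beta/(2\ell)\rfloor$, so that $M\ge\bar\beta/(4\ell)$. Fix $j\in\{1,\dots,M\}$ and put $\beta=j\ell$. Write $\mathbb P_\beta$ and $\mathbb P_{\bar\beta}$ for the laws of the runs on $F_\beta$ and $F_{\bar\beta}$.

Interrupt the algorithm the first time it announces either an output, or a list containing a control that is inadmissible for $F_{\bar\beta}$ or has $h>\beta+\ell$. Such a list is left unanswered. Let $A$ be the event that an interruption occurs and the announcement is either an $\epsilon$-solution for $F_{\bar\beta}$ or a list of controls that are all admissible for $F_{\bar\beta}$. Every successful run on $F_{\bar\beta}$ belongs to $A$. By (C3) and (C4), no successful run on $F_\beta$ does. Thus
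\begin{equation}\label{test}
\mathbb P_{\bar\beta}(A)\ge1-p,\qquad\mathbb P_\beta(A)\le p.
\end{equation}
Let $n_j$ be the number of samples drawn before the interruption at controls with $h\in(\beta,\beta+\ell]$. All other samples drawn before the interruption have $h\le\beta$.

\emph{Rounds.} Couple the two runs by using the same seed and the same noise. If $n_j=0$ in the run on $F_{\bar\beta}$, then the two interrupted runs coincide by (C1). So \eqref{test} gives $\mathbb P_{\bar\beta}(n_j\ge1)\ge1-2p\ge\frac12$. When $n_j\ge1$, the original run has a round in which the largest submitted value of $h$ lies in $(j\ell,(j+1)\ell]$. These rounds are different for different $j$. Hence $\E[\mathrm{rounds}]\ge M/2$.

\emph{Samples.} We may assume $\nu>0$. Since $F_\beta(x)-F_{\bar\beta}(x)\in U$, the Kullback--Leibler divergence between the two laws of a sample at $x$ is $2\|F_\beta(x)-F_{\bar\beta}(x)\|^2/\nu^2$. Consider the seed together with the first $i$ rounds of the interrupted run. By (C1), (C2) and the chain rule, the divergence of its law under $\mathbb P_{\bar\beta}$ from its law under $\mathbb P_\beta$ is at most $8\ell^2\E_{\bar\beta}[n_j]/\nu^2$. Apply the data-processing inequality to the event that $A$ has occurred by then, and let $i\to\infty$. With \eqref{test} and $p\le\frac14$, this gives
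\[
\frac{8\ell^2}{\nu^2}\,\E_{\bar\beta}[n_j]\ge(1-2p)\ln\frac{1-p}p\ge\frac38\ln\frac1p.
\]
Thus $\E_{\bar\beta}[n_j]\ge\nu^2\ln(1/p)/(22\ell^2)$. The variables $n_1,\dots,n_M$ count disjoint sets of samples of the original run, and summing over $j$ completes the proof.\hfill$\square$

\end{document}
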